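\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\transpose}{^{\mathsf{T}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{\Large The Cheapest Nearly Balanced Graph\\ and the Directed Steiner Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed multigraph is $\beta$-balanced if the two directions of every cut differ by a factor of at most $\beta$. The cheapest strongly connected $\beta$-balanced multigraph on $n$ given vertices can be approximated within a constant factor when $\beta=1$ and when $\beta\geq 2n$. We show that, when $\beta$ is part of the input, approximating it is equivalent to approximating the directed Steiner tree problem, under randomized polynomial-time reductions and up to polylogarithmic factors. The algorithm also handles the asymmetric traveling salesman problem with fixed charges on the arcs. For both problems it gives ratio $O(n^\xi)$ in randomized polynomial time, for any fixed $\xi>0$, and a polylogarithmic ratio in randomized quasi-polynomial time.
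\end{abstract}

\section{Introduction}
Consider an asymmetric metric $c$ on a vertex set $V$ of size $n$, and a rational number $\beta\geq1$. We write $\delta^+(U)$ and $\delta^-(U)$ for the sets of arcs leaving and entering $U$, and $z(F)$ for the sum of a vector $z$ over a set $F$. The \emph{balanced graph problem} is the following integer program.
\begin{equation}\label{eq:ip}
\begin{array}{lll}
\min & c\transpose z\\[1mm]
\text{s.t.} & 1~\leq~ z(\delta^+(U))~\leq~\beta\, z(\delta^-(U)) &\qquad\forall\,\emptyset\neq U\subsetneq V\\[1mm]
& z\in\bZ_+^{V\times V}
\end{array}
\end{equation}
Goemans, Harvey, Jain and Singh \cite{GHJS} approximate the asymmetric traveling salesman problem (ATSP) by sampling a solution with $\beta=2$, which they call nearly balanced, and patching it up into a tour. We ask how well the cheapest nearly balanced graph can itself be approximated.

Both extremes are understood up to constants. The case $\beta=1$ is ATSP, which has a constant-factor approximation \cite{STV,Vygen}. For $\beta\geq 2n$ every minimal strongly connected graph is feasible, and a $2$-approximation is classical \cite{FJ}. For general $\beta$, an approximately optimal tour gives ratio $O(\beta)$. We show that the range between the extremes is much harder than either of them, and we identify how hard it is.

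In the \emph{directed Steiner tree} problem (DST) one seeks a cheapest set of arcs connecting a root to given terminals. In \emph{fixed-charge ATSP} one is given a strongly connected digraph $G=(V,A)$, with parallel arcs allowed, together with charges $\sigma\in\bZ_+^A$ and lengths $\ell\in\bZ_+^A$. One seeks a closed walk through all vertices whose multiplicity vector $f$ minimizes $\sigma(\supp f)+\ell\transpose f$. Thus a charge is paid once, and a length is paid at every traversal.

\begin{theorem}\label{thm:alg}
Fixed-charge ATSP and the balanced graph problem have randomized polynomial-time algorithms that call a DST subroutine on instances with $O(n^3)$ vertices and at most $n$ terminals. Given a subroutine with approximation ratio $\rho$ on such instances, they achieve ratio $\rho\cdot\log^{O(1)}n$ with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}\label{thm:hard}
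A DST instance with $n$ vertices can be transformed, in deterministic polynomial time, into instances of the balanced graph problem with $n^{O(1)}$ vertices and $\beta=n^{O(1)}$, so that $\alpha$-approximate solutions to these yield an $8\alpha$-approximate Steiner tree.
\end{theorem}

DST with $k$ terminals can be approximated within $O(k^\xi)$ in polynomial time for any fixed $\xi>0$, and within $O(\log^3k)$ in quasi-polynomial time \cite{Charikar}. This gives the ratios stated in the abstract. In the other direction, Theorem~\ref{thm:hard} transfers the known lower bounds for DST to both problems. A ratio of $\log^{2-\xi}n$ would imply $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$ \cite{HK}. By a recent preprint \cite{HY}, a ratio of $n^{o(1)}$ in deterministic polynomial time would imply $\mathrm{FPT}=\mathrm{W}[1]$. The power of $\log n$ in Theorem~\ref{thm:alg} is large, and we do not determine the best one.

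Ene, Miller, Pachocki and Sidford \cite{EMPS} study routing in a given $\beta$-balanced graph. The closest work on costs like ours concerns directed buy-at-bulk network design. It gives quasi-polynomial-time polylogarithmic ratios for a single source \cite{Ant,GN}, and polynomial ratios for prescribed source--sink pairs \cite{Ant,GKL}. A tour has neither a single source nor prescribed pairs, and we know of no earlier subpolynomial ratio for either of our problems, even in quasi-polynomial time. From \cite{GHJS} we take the idea of sampling and then repairing the imbalance with Hoffman's theorem. We also use the merging scheme of \cite{FGM}, trees in the spirit of the junction trees of \cite{CHKS}, and the recursive sparse-cut decomposition of \cite{KVV}. The new ingredients are a relaxation built from nested pieces of a tour, and a way to round it that increases the expected length of the existing flow by a factor of only $1+O(1/\log n)$ at each level.

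\section{The Algorithm}
An arc traversed $w$ times costs $\ell+\sigma/w$ per traversal, so flow that moves in lumps of size about $w$ has essentially linear cost. The difficulty is that a lump must be spread over many vertices and then collected again, and that this happens for many values of $w$ at once. After a preliminary reduction, we solve a linear program that describes the spreading and collecting. We then round it one value of $w$ at a time, from the largest down. Each round samples a nearly balanced flow and patches it up. The notation $\tO(\cdot)$ hides powers of $\log n$.

\subsection{Reducing to a covering problem}
Hoffman's theorem \cite[Chapter 11]{Schrijver} states that, for bounds $l\leq u$, there is a circulation $f$ with $l\leq f\leq u$ if and only if $l(\delta^+(U))\leq u(\delta^-(U))$ for all $U$. If the bounds are integral, $f$ can be taken integral. The following consequence appears in \cite{EMPS}.

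\begin{claim}\label{clm:hoffman}
A vector $z\geq0$ satisfies $z(\delta^+(U))\leq\beta z(\delta^-(U))$ for all $U$ if and only if some circulation $f$ has $z\leq f\leq\beta z$.
\end{claim}

Set $\sigma=c$ and $\ell=c/\beta$, scaled to integers. A solution $z$ of \eqref{eq:ip} gives an integral circulation $f$ with $z\leq f\leq\lceil\beta z\rceil\leq2\beta z$. This is a spanning closed walk of cost at most $3c\transpose z$. Conversely, a spanning closed walk $f$ gives the solution $z=\lceil f/\beta\rceil$, with $c\transpose z\leq\sigma(\supp f)+\ell\transpose f$. It therefore suffices to treat fixed-charge ATSP. The main work is the next claim.

\begin{claim}\label{clm:cover}
Suppose that $k$ vertex-disjoint arcs of an $n$-vertex digraph, each with $\sigma=\ell=0$, are designated as \emph{tasks}. Suppose that some integral circulation $f^*$ of cost at most a given $B>0$ uses at least $k/4$ distinct tasks. Then, with probability at least $1/2$, we can find an integral circulation of cost $\tO(\rho B)$ that uses at least $k/64$ distinct tasks.
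\end{claim}

Theorem~\ref{thm:alg} follows as in \cite{FGM}. The case $\OPT=0$ is trivial, and otherwise we guess $B\in[2\,\OPT,4\,\OPT]$. Maintain a set $R$ of representatives, initially $V$. While $k=|R|\geq2$, color $R$ red and blue at random, and take a red and a blue copy of $G$. For each $v\in R$, add a task joining the two copies of $v$, directed into the copy of $v$'s color.

List $R$ cyclically in the order of first visits by the optimal walk. The expected number of color changes is $k/2$, so there are at least $k/4$ with probability at least $1/3$. In that case, switching copies at each change gives the required $f^*$. Every cycle that uses a task uses a task of each color. Hence, when the output of Claim~\ref{clm:cover} is projected to $G$, at least $k/64$ representatives share a component with another representative. We add this circulation to the solution and keep one representative from each component, which removes at least $k/128$ of them. Success can be checked, so we repeat failed attempts. After $O(\log n)$ successes the solution is connected and spanning.

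The rest of this section proves Claim~\ref{clm:cover}, and $G=(V,A)$ now denotes the digraph in that claim. By adding isolated vertices we may assume that $n$ is large.

\subsection{Formulating the relaxation}
Define
$$
L=\lceil\log_2n\rceil+1,\qquad \epsilon=\frac1{8L},\qquad w_i=(4L)^i,\qquad \Lambda=CL^6,
$$
where $C$ is a sufficiently large constant. A \emph{level} is one of $0,\dots,L-1$, and a \emph{type} is one of $1,2,4,\dots,2^{L-1}$. Let $d_i$ be the shortest path distance under the arc lengths $\ell+\sigma/w_i$.

\paragraph{Fans.}
An \emph{in-fan} $J$ of level $i$ and type $m_J=m$ consists of a root $v\in V$, a set of at most $mw_i$ tasks, and a path from the head of each of these tasks to $v$. The paths are called \emph{spokes}. An \emph{out-fan} is the same, except that its spokes run from $v$ to the tails of the tasks. Let $\sigma(J)$ be the charge of the union of the spokes, and put
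$$
\cost(J)~=~\sigma(J)+\frac{\Lambda}{m}\sum_{\text{spokes }S\text{ of }J}\ell(S).
$$
A \emph{port} $o$ is a tuple (direction, level, type, task, root), and $m_o$ is its type. A fan contains one port for each of its tasks.

\paragraph{Pieces and rings.}
A \emph{piece} of level $0$ is a single task, and has type $1$. A \emph{link} of level $i$, from a level-$i$ piece $P$ to a level-$i$ piece $P'$, is a pair of vertices $(a,b)$. It \emph{uses} the two ports
$$
(\text{in},\,i,\,\text{type of }P,\,\text{last task of }P,\,a),\qquad
(\text{out},\,i,\,\text{type of }P',\,\text{first task of }P',\,b).
$$
A piece of level $i+1$ and type $m$ is a nonempty sequence of level-$i$ pieces of type at most $m$, with a link from each to the next, that has at most $m$ tasks in total. A \emph{ring} of level $i$ is a nonempty cyclic sequence of level-$i$ pieces, with a link from each to the next, that has at most $k$ tasks in total. Tasks are counted with multiplicity, and $|P|$ is the number of tasks in a piece or ring $P$.

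A level-$i$ link $(a,b)$ has price $d_i(a,b)$. The price of a level-$i$ piece is the $d_i$-distance from the tail of its first task to the head of its last. For a ring $Q$, let $\cost(Q)$ be the total price of all its links and pieces, at all levels. We allow only rings of finite cost.

\paragraph{The linear program.}
Let $N_t(Q)$ count the occurrences of task $t$ in $Q$, let $N_o(Q)$ count the uses of port $o$, and let $M_i(Q)$ be the sum of the types of the level-$i$ pieces in $Q$. The program $\LP(\Gamma,B')$ has a variable $x_Q\geq0$ for each ring and a variable $p_J\geq0$ for each fan. It maximizes $\sum_Q|Q|\,x_Q$ subject to
\begin{align}
\textstyle\sum_Q N_t(Q)\,x_Q&~\leq~1&&\forall\text{ tasks }t,\label{eq:task}\\
\textstyle\sum_Q M_i(Q)\,x_Q&~\leq~4k&&\forall\text{ levels }i,\label{eq:type}\\
\textstyle\sum_Q N_o(Q)\,x_Q&~\leq~(\Lambda/m_o)\textstyle\sum_{J\ni o}p_J&&\forall\text{ ports }o,\label{eq:port}\\
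\textstyle\sum_{J\text{ of level }i}m_J\,p_J&~\leq~\Gamma k/w_i&&\forall\text{ levels }i,\label{eq:count}\\
\textstyle\sum_Q\cost(Q)\,x_Q+\sum_J\cost(J)\,p_J&~\leq~B'.\label{eq:cost}
\end{align}
Informally, \eqref{eq:port} says that a fan serves each task only thinly, and \eqref{eq:count} says that there are few fans. Together they will allow a lump of flow to be spread out.

\subsection{Constructing a fractional solution}
\begin{claim}\label{clm:exists}
$\LP(\Lambda,\Lambda B)$ has value at least $k/8$.
\end{claim}
\begin{proof}
Let $F=\supp f^*$, so that $\sigma(F)\leq B$. We transform $f^*$ by a random process, which is used only in the analysis.

A \emph{configuration} of level $i$ is a set of level-$i$ rings in which no task occurs twice, together with a realization of every link $(a,b)$, at every level, by a walk in $F$. This walk consists of a spoke from the preceding task to $a$, a \emph{trunk} from $a$ to $b$, and a spoke from $b$ to the following task. It may traverse task arcs, but such traversals do not count as occurrences. Each ring thus becomes a closed walk, whose length we measure by $\ell$.

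A \emph{tree} is defined like a fan, but with no bound on its number of tasks. Each spoke of a level-$i$ link will come from a tree, containing the corresponding port, in a family $\cT_i$. We maintain three properties.
\begin{itemize}
\item[(A)] In the configuration of level $i$, a level-$i$ piece of type $m$ has at least $(1-4\epsilon)^im/2\geq m/4$ tasks.
\item[(B)] For each direction and type $m$, the family $\cT_i$ has $O(L^2k/(mw_i))$ trees, and each arc lies in at most $L$ of them.
\item[(C)] Given the history up to the choice of $\cT_i$, each spoke of a type-$m$ tree in $\cT_i$ is used in the configuration of level $i$ with probability at most $32L/m$.
\end{itemize}
For level $0$, decompose $f^*$ into closed walks and mark one traversal of each task used. The marked traversals are the pieces, and walks without a mark are discarded. All spokes are trivial paths, and $\cT_0$ has two one-task trees for each task. The total length is at most $B$. We pass from level $i$ to level $i+1$ in five steps.

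\emph{Uncrossing.} Regard each level-$i$ piece, together with its two adjacent spokes, as a single arc between the two roots. These arcs and the arcs of the level-$i$ trunks form an Eulerian multigraph on $V$. Decompose it into simple cycles, discard those without a piece, and take the others as the new rings. Within each ring, the level-$i$ trunks are now vertex-disjoint simple paths.

\emph{Cutting.} We cut some rings at trunk vertices, producing open walks called \emph{strands}. All level-$i$ links of a ring are called \emph{central}. For a strand with tasks $t_1,\dots,t_r$, put $s=\lfloor\epsilon r\rfloor$. Its central links are the level-$i$ links between $t_{s+1}$ and $t_{r-s}$. A ring or strand with $r$ tasks has \emph{scale} $j$ if $(1-\epsilon)^{j+1}k<r\leq(1-\epsilon)^jk$. There are $O(L^2)$ scales.

For $j=0,1,2,\dots$, apply the following rule first to the rings of scale $j$ and then to the strands of scale $j$. While some vertex lies on the trunk of a central link in at least $w_{i+1}$ of them, declare it a \emph{hub} and cut all of those there. A ring becomes a strand of the same scale. A strand becomes two strands with at most $r-s-1<(1-\epsilon)r$ tasks each, and these belong to later scales.

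The rings of scale $j$ have disjoint tasks, as do the strands of scale $j$. So at most $2(1-\epsilon)^{-j-1}/w_{i+1}$ hubs are declared at scale $j$. The ends of a strand with at least $r$ tasks were declared at scales with $(1-\epsilon)^jk\geq r$. Summing the geometric series,
\begin{equation}\label{eq:hubs}
\text{the strands with at least $r$ tasks have $O\big(Lk/(rw_{i+1})\big)$ distinct endpoints.}
\end{equation}
The stopping rule, summed over all scales, shows that at the end
\begin{equation}\label{eq:load}
\text{each vertex lies on the trunks of $O(L^2w_{i+1})=O(L^3w_i)$ central links.}
\end{equation}
Rings that were never cut are \emph{retired}, and take no further part in the process.

\emph{Trimming.} Give a strand with $r$ tasks the least type $m$ that is at least $r$ and at least the type of each of its pieces. By (A), $r\geq(1-4\epsilon)^im/2\geq m/4$. Its \emph{first candidates} are $t_{s+1},\dots,t_{2s+1}$ and its \emph{last candidates} are $t_{r-2s},\dots,t_{r-s}$. Note that $2s+1\leq r-2s$. Choose any first and last candidate and delete everything outside them, letting truncated pieces keep their types. The result is a piece of level $i+1$ and type $m$. All its level-$i$ links are central, and it has at least $(1-4\epsilon)r$ tasks, which gives (A). The candidates are chosen in the last step.

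\emph{Rerouting.} Fix a type $m$. In each strand of this type, send $1/(s+1)\leq32L/m$ units of flow from the head of each last candidate, along the strand, to its final hub. Among the flows in $F$ with the same supplies and demands, take an extreme point of minimum length. Ignoring directions, its support is a forest on $V$. Decompose it into paths from the candidates to the hubs, allowing trivial paths.

In each component of the forest, choose a vertex $v$ whose removal leaves parts of at most half the size. Assign to $v$ the unassigned paths through it, and recurse on the parts. The recursion has depth at most $L$. If any paths are assigned to $v$, their initial segments up to $v$ form a tree of type $m$ with root $v$, which we put in $\cT_{i+1}$. An arc lies in at most $L$ of these trees. Each tree arises from a part containing a final hub, and each hub lies in at most $L$ parts. So \eqref{eq:hubs} gives (B). Do the same for the flow from the initial hubs to the first candidates, and for every type.

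\emph{Choosing.} Form a network from $(V,F)$ by adding, for each strand, two nodes joined by an arc with flow $1$. Represent each spoke to one of its first candidates by an arc from the spoke's root to the first node. Represent each spoke from one of its last candidates by an arc from the second node to the root. Put the path flows just constructed on these arcs, and put the remaining segments of the paths on $F$. Equally many strands start and end at each hub, so we obtain a circulation.

This circulation is a convex combination of integral circulations with flow $1$ on every strand arc. Choose one of them at random with the corresponding probabilities. It selects two spokes, and hence two candidates, for each strand. Its cycles through strand arcs form the configuration of level $i+1$. A spoke is selected with probability equal to its flow, which gives (C). Each candidate is selected with probability $1/(s+1)$, and rerouting did not increase length. So the expected length of the new configuration is at most the total length of the strands.

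\medskip
Since $w_L>k$, no hub is declared at level $L-1$, and all remaining rings are then retired. Let $x_Q$ be the probability that $Q$ is retired during the process. The retired rings have disjoint tasks, at least $(1-4\epsilon)^Lk/4\geq k/8$ in total, and their expected total length is at most $B$. This gives the objective value and \eqref{eq:task}. Their level-$i$ pieces are truncations of distinct pieces of the level-$i$ configuration, so (A) gives \eqref{eq:type}.

Every level-$i$ link of a retired ring is among the central links counted in \eqref{eq:load}. So each arc lies on $O(L^3w_i)$ of their trunks. Each tree of $\cT_i$ supplies $O(L^3w_i)$ of their spokes, because its root lies on the corresponding trunks. By (B), an arc lies in at most $2L^2$ trees of $\cT_i$. Summing a geometric series, the links of level at most $i$ in retired rings traverse each arc $O(L^5w_i)$ times. The level-$i$ links and pieces are realized by disjoint portions of the retired rings, made up of tasks and of such links. Their total price is thus at most the length of the retired rings plus $O(L^5)\,\sigma(F)$. It follows that $\sum_Q\cost(Q)x_Q=O(L^6B)$.

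To define $p$, condition on the history up to the choice of $\cT_i$, and take $T\in\cT_i$ of type $m$. Let $y_t$ be the conditional probability that the spoke of task $t$ in $T$ is used by a retired ring. Then $y_t\leq\Lambda/m$ by (C), and $\sum_ty_t\leq\Lambda w_i$ by the previous paragraph. Therefore $(m/\Lambda)y$ is a convex combination of indicator vectors of sets of at most $mw_i$ tasks. Restricting $T$ to these sets gives weighted fans of total weight at most $1$. Let $p$ be the expected sum of these weights over all trees.

Then \eqref{eq:port} holds with equality. By (B), the left side of \eqref{eq:count} is $O(L^3k/w_i)$ and $\sum_J\sigma(J)p_J=O(L^3B)$. The length terms in $\sum_J\cost(J)p_J$ add up to the expected length of the spokes in retired rings, which is at most $B$. So \eqref{eq:count} and \eqref{eq:cost} hold when $C$ is large.
\end{proof}

\subsection{Solving the relaxation}
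This is the only step that uses the DST subroutine.

\begin{claim}\label{clm:solve}
For some $\Gamma=\tO(1)$ with $\Gamma\geq\Lambda$ and some $B'=\tO(\rho B)$, we can find, with probability at least $9/10$, a solution of $\LP(\Gamma,B')$ with polynomial support and value at least $k/10$.
\end{claim}
\begin{proof}
We use the ellipsoid method with approximate separation, as in \cite{CV}. The dual of $\LP(\Lambda,\Lambda B)$ has polynomially many variables, and one constraint for each ring and each fan.

The slack of a ring constraint is a sum of terms, one for each piece and link. The term of a piece depends only on its level, type, first task and last task. The term of a link depends only on $(a,b)$ and on these data for the two pieces that it joins. So dynamic programming finds a ring of minimum slack. At each level, append one piece at a time, recording the number of tasks, the largest type so far, and the task and type at each end.

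The constraint for a fan $J$ of level $i$ and type $m$ reads
\begin{equation}\label{eq:dual}
(\Lambda/m)\,\pi(J)~\leq~\lambda_i\,m+\nu\cost(J),
\end{equation}
where $\pi,\lambda,\nu\geq0$ are the multipliers of \eqref{eq:port}, \eqref{eq:count} and \eqref{eq:cost}. For some $\alpha=O(L^2)$, we compute a polynomial list of fans with the following property. For any fixed $J$, with high probability the list contains a fan $J'$ of the same level and type such that $\pi(J')\geq\pi(J)/\alpha$ and $\cost(J')\leq\alpha\rho\cost(J)$.

Guess the direction, level, type and root $v$ of $J$, so that $\pi$ becomes a function on tasks. By symmetry, assume that $J$ is an out-fan. Sorting its tasks by $\pi$ shows that for some $r$, the $r$th largest value $\theta$ satisfies $r\theta\geq\pi(J)/(1+\ln k)$. Guess $r$ and $\theta$. As in color coding \cite{AYZ}, split the tasks with $\pi\geq\theta$ at random into $h=\max\{1,\lfloor r/(4L)\rfloor\}$ groups. With probability at least $1-ne^{-4L}$, every group meets $J$. Any fan with one task from each group has $h\leq r\leq mw_i$ tasks and $\pi$-value at least $r\theta/(8L)$.

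We find a cheap such fan as follows. If $\cost(J)=0$, this is a reachability question. Otherwise guess $Z\in[\cost(J),2\cost(J)]$, and round each $(\Lambda/m)\ell_e$ up to a multiple $\ell'_e$ of $Z/n^2$. Build a layered graph on the pairs $(a,y)$, where $a\in V$ and $y\in[0,2Z]$ is a multiple of $Z/n^2$. An arc $e=(a,b)$ gives arcs from $(a,y)$ to $(b,y+\ell'_e)$, of cost $\sigma_e$. Add a terminal for each group. Join $(a,y)$ to it at cost $y$ whenever $a$ is the tail of a task in the group. The root is $(v,0)$.

An $\ell'$-shortest path arborescence inside the union of the spokes of $J$ gives a Steiner tree of cost at most $2Z$, since rounding adds at most $Z/n$ to each of at most $n$ paths. Conversely, any Steiner tree projects to a fan of no greater cost with one task from each group. So the subroutine yields $\cost(J')\leq4\rho\cost(J)$. By repetition, we make the failure probability over all separation calls at most $1/10$.

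Now tighten \eqref{eq:dual} to
$$
(\Lambda/m)\,\pi(J)~\leq~\lambda_i\,m/\alpha+\nu\cost(J)/(\alpha^2\rho).
$$
Up to scaling rows, the result is the dual of $\LP(\Gamma,B')$ with $\Gamma=\alpha\Lambda$ and $B'=\alpha^2\rho\Lambda B$. If $J$ violates \eqref{eq:dual}, then $J'$ violates the tightened constraint. By Claim~\ref{clm:exists}, every nonnegative dual point with objective value at most $k/10$ violates a ring constraint or \eqref{eq:dual}, so we can always separate it from the tightened dual. The ellipsoid method therefore produces polynomially many constraints that exclude all such points. The primal restricted to the corresponding columns has value at least $k/10$.
\end{proof}

\subsection{Sampling a nearly balanced flow}
Fix the solution $(x,p)$ of Claim~\ref{clm:solve}. Different occurrences of a piece in the rings are from now on treated as different pieces. For a large constant $C'$, define
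$$
\gamma=\frac1{C'L^2\Gamma},\qquad \eta=\frac{\epsilon\gamma^2}{4},\qquad K=\frac{C'L}{\eta^2}.
$$
We perform rounds $i=L-1,\dots,0$. In each round we \emph{buy} some arcs by paying their charges. To buy a fan is to buy all arcs of its spokes. Tasks are free and count as bought.

An \emph{item} in round $i$ is a triple $(J,P,J')$. Here $P$ is a level-$i$ piece, $J$ is an out-fan containing the first task of $P$, and $J'$ is an in-fan containing the last task of $P$. Both fans have level at least $i$ and type at least that of $P$. We view the item as an arc from the root of $J$ to the root of $J'$. We maintain weighted items, a flow $g$ on $A$, and a number $q_J$ for each fan of level at least $i$, subject to the following invariants.
\begin{itemize}
\item[(I1)] The items and $g$ together form a circulation.
\item[(I2)] The items using any one spoke of a fan $J$ have total weight at most $(\Lambda/m_J)q_J$.
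\item[(I3)] The items containing a given piece of a ring $Q$ have total weight at most $(1+\epsilon)^jx_Q\leq2x_Q$, where $j$ is the number of completed rounds.
\item[(I4)] Between rounds, $\supp g$ and all fans used by items have been bought.
\end{itemize}
Initially there are no items and $g=0$.

\paragraph{Opening.}
At the start of round $i$, break each old item into its level-$i$ pieces. The first and last of these inherit its two fans. Also break up each level-$i$ ring $Q$, with weight $x_Q$. For every level-$i$ link $(a,b)$ exposed in this way, add its weight to $g$ along a $d_i$-shortest path from $a$ to $b$. Divide each use of a port among the fans containing that port, in proportion to $p_J$, and set $q_J=2p_J$ for the fans of level $i$. This defines the new items. Invariant (I2) follows from (I3) and \eqref{eq:port}.

\paragraph{Pruning.}
For each type $m$, form a network $H_m$ with a copy of each fan and with two \emph{task nodes} $t^-,t^+$ for each task $t$. An item $(J,P,J')$, where $P$ has type $m$, first task $t$ and last task $\bar t$, sends its weight along the path
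$$
J~\to~t^-~\to~\bar t^{\,+}~\to~J'.
$$
Each piece has its own middle edge. Let $D(v)$ be the total weight of the items through a node $v$. We ignore nodes and edges of weight zero. For a fan node $J$, let $\mu_J(v)$ be the fraction of $D(J)$ on the edge between $J$ and $v$.

For a connected component with set of task nodes $X$, and for $y\in\bR^X$, define
\begin{gather*}
\Var(y)=\min_{\theta\in\bR}\sum_{v\in X}D(v)(y_v-\theta)^2,\qquad
\Var_J(y)=\min_{\theta\in\bR}\sum_{v\in X}\mu_J(v)(y_v-\theta)^2,\\
\cE(y)=\sum_{\text{middle edges }vv'}\text{weight}(vv')\,(y_v-y_{v'})^2+\sum_JD(J)\Var_J(y).
\end{gather*}
To \emph{drop} an item is to delete it and add its weight to $g$ along its two spokes and along a $d_i$-shortest path from the start of its piece to the end. This preserves (I1)--(I3). Let $\Phi_i=\sum_Jm_Jq_J$, evaluated after the opening in round $i$.

\begin{claim}\label{clm:prune}
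By dropping items of total weight at most $(\gamma/m)\big(O(Lk)+w_i\Phi_i\big)$ from $H_m$, we can ensure that
\begin{equation}\label{eq:good}
D(v)\geq\gamma/m,\qquad D(J)\geq\gamma w_iq_J,\qquad \cE\geq\gamma^2\Var
\end{equation}
for every remaining task node $v$, fan node $J$ and component, respectively.
\end{claim}
\begin{proof}
Whenever a node violates one of the first two conditions, drop all items through it. This happens at most once for each node. Only fans with $m_J\geq m$ are present, so these steps drop weight at most $2k\gamma/m+\gamma w_i\Phi_i/m$.

Suppose that the first two conditions hold but a component violates the third. We have $\Var_J(y)=\sum_{\{v,v'\}}\mu_J(v)\mu_J(v')(y_v-y_{v'})^2$. So $\cE$ is the Laplacian form of a weighted graph on $X$, with loops, in which $v$ has degree $2D(v)$. Its normalized spectral gap is below $\gamma^2/2$. By Cheeger's inequality \cite{Chung}, a graph with gap $\lambda$ has an efficiently computable cut of conductance at most $\sqrt{2\lambda}$. We obtain a nonempty $U\subset X$ with $D(U)\leq D(X)/2$ and $\cE(1_U)\leq2\gamma D(U)$.

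Place each fan node on the side that has the larger part of $\mu_J$, and drop the items that cross the cut. Since $\Var_J(1_U)\geq\frac12\min\{\mu_J(U),1-\mu_J(U)\}$, their weight is at most $4\gamma D(U)$. Charge $4\gamma D(v)$ to each $v\in U$, and repeat the whole procedure.

When a node is charged, the total weight of the task nodes in its component at least halves. By (I3) and \eqref{eq:type}, all task nodes together have initial weight at most $16k/m$, while a charged node has weight at least $\gamma/m$. So each node is charged $O(\log(k/\gamma))=O(L)$ times, and the charges total $O(\gamma Lk/m)$.
\end{proof}

\paragraph{Sampling.}
In all the networks $H_m$, contract the task nodes of each component to a single node. Replace each fan node $J$ by an arc with flow $D(J)$ between that node and the root of $J$. This arc leaves the root for an out-fan, and enters it for an in-fan. By (I1), these arcs and $g$ form a circulation. Decompose it into polynomially many weighted simple cycles, and discard those with no contracted node.

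Put $u=\gamma^2w_i/(\Lambda K)$. Replace a cycle of weight $y$ by $\lceil y/u\rceil$ copies, and select each copy independently with probability $y/(u\lceil y/u\rceil)$. Send $u$ units around each selected copy, and buy all its arcs and fans. Let $g'$ and $D'(J)$ be the resulting flows, so that $\Ex\,g'\leq g$ and $\Ex\,D'(J)=D(J)$.

Back in $H_m$, put flow $D'(J)\mu_J(v)$ on the edge between $J$ and $v$, and leave the middle edges unchanged. For a task node $v$, let $D'(v)=\sum_JD'(J)\mu_J(v)$. Let $\cE'$ be the form $\cE$ with $D'(J)$ in place of $D(J)$.

\begin{claim}\label{clm:conc}
With probability at least $1-1/n$, every task node has $|D'(v)-D(v)|\leq\eta D(v)$ and every component has $\cE'\geq\cE/2$.
\end{claim}
\begin{proof}
By (I2) and \eqref{eq:good},
\begin{equation}\label{eq:small}
u\,\mu_J(v)~\leq~u\cdot\frac{(\Lambda/m)q_J}{\gamma w_iq_J}~=~\frac{\gamma}{mK}~\leq~\frac{D(v)}K.
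\end{equation}
A simple cycle contains at most one out-fan and one in-fan of a given component, and these two touch disjoint sets of task nodes. So $D'(v)$ is a sum of independent variables in $[0,D(v)/K]$, with mean $D(v)$. The Chernoff bound gives failure probability at most $2e^{-\eta^2K/3}$ for $v$.

By \eqref{eq:small} and \eqref{eq:good}, one copy of a cycle contributes to $\cE'$ a positive semidefinite form that is at most $\Var/K\leq\cE/(\gamma^2K)$. The fixed contribution of the middle edges can be split into summands that obey the same bound. Moreover $\Ex\,\cE'=\cE$, which is positive definite modulo constant vectors. The matrix Chernoff bound \cite{Tropp} states that if independent positive semidefinite $d\times d$ matrices have norm at most $r$ and their means sum to $I$, then their sum is at least $I/2$ except with probability $de^{-1/(8r)}$. So a component fails with probability at most $2ke^{-\gamma^2K/8}$. There are at most $2kL$ task nodes, and a union bound completes the proof.
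\end{proof}

If the event of Claim~\ref{clm:conc} fails, the algorithm gives up.

\subsection{Patching Up}
The sampled flow is conserved everywhere except at the task nodes. The surplus at a task node $v$ is $b(v)=\pm(D'(v)-D(v))$. Every selected cycle that enters a component also leaves it, so $b(X)=0$ in each component.

Take any cut of a component, and let $U$ be the set of task nodes on one side. Write $\Delta=\min\{D(U),D(X\setminus U)\}$. Then $|b(U)|\leq\eta\Delta$. Whichever side a fan node $J$ is on, its edges across the cut carry at least $D'(J)\mu_J(U)(1-\mu_J(U))=D'(J)\Var_J(1_U)$. Hence the total flow on the edges across the cut, in both directions, is at least
$$
\cE'(1_U)~\geq~\frac{\gamma^2}2\Var(1_U)~=~\frac{\gamma^2}{2}\cdot\frac{D(U)\,D(X\setminus U)}{D(X)}~\geq~\frac{\gamma^2\Delta}4~\geq~\frac{|b(U)|}{\epsilon}.
$$
By the transshipment form of Hoffman's theorem, surpluses summing to zero can be routed in an undirected network if every cut has capacity at least the absolute surplus of one side. We apply this with capacities equal to $\epsilon$ times the flows, and with surplus zero at the fan nodes. It restores conservation at all task nodes, changes the flow on each edge by at most an $\epsilon$ fraction, and leaves every $D'(J)$ unchanged.

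Decompose the corrected flow in each $H_m$ into items, replace $g$ by $g'$, and update
\begin{equation}\label{eq:update}
q_J~\leftarrow~(1+\epsilon)\,q_J\sum_m\frac{D'(J^m)}{D(J^m)},
\end{equation}
where $J^m$ ranges over the copies of $J$ that survived pruning. The edges at $J^m$ were multiplied by at most $(1+\epsilon)D'(J^m)/D(J^m)$, and the middle edges by at most $1+\epsilon$. Only selected fans carry flow. Thus (I1)--(I4) hold, and round $i$ is complete.

Every round works with a network of polynomial size. To keep bit lengths polynomial, we may round the circulation to an exponentially fine grid after each round, using the integrality of network flows, and round the $q_J$ upward. The slack in the bound $(1+\epsilon)^L<2$ and in the estimates below absorbs the error.

\subsection{Extracting an integral circulation}
We now bound the coverage, the length and the charges. If the algorithm gives up, all later flows and numbers $q_J$ are taken to be zero in the expectations below.

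\paragraph{Coverage.}
By \eqref{eq:update} and \eqref{eq:count}, we have $\Ex\,\Phi_i\leq2L\,\Ex\,\Phi_{i+1}+2\Gamma k/w_i$, with $\Phi_L=0$. Since $w_{i+1}=4Lw_i$, induction gives $w_i\,\Ex\,\Phi_i\leq4\Gamma k$.

Define the \emph{value} to be the sum of $|P|$ times the weight over all items, plus the sum of $|Q|x_Q$ over the rings not yet opened. It starts at $k/10$ or more. Opening preserves it, and patching multiplies it by at least $1-\epsilon$. A piece of type $m$ has at most $m$ tasks. So by Claim~\ref{clm:prune}, the expected value lost to pruning, over all types and rounds, is $O(\gamma L^2\Gamma k)$. This is at most $k/400$ when $C'$ is large. By Markov's inequality, the loss exceeds $k/40$ with probability at most $1/10$. If it does not, and the algorithm does not give up, the final value is at least $\frac78\cdot\frac k{10}-\frac k{40}=\frac k{16}$.

\paragraph{Length.}
Consider the total $\ell$-length of $g$ and of the flows on the spokes. Opening and dropping add shortest paths for links and pieces, and flows on the spokes of new fans. By (I2), (I3) and \eqref{eq:cost}, these additions total at most $2B'$ over all rounds. Sampling does not increase the expected length, and patching multiplies the length by at most $1+\epsilon$. The expected final length is therefore at most $4B'$.

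\paragraph{Charges.}
In round $i$, an arc $e$ is selected with probability at most $g_e/u$, and a fan node $J$ with probability at most $D(J)/u$. By (I4), only two kinds of flow can cause a new purchase. The first is flow on the $d_i$-shortest paths added in this round, and such a path has charge at most $w_i$ times its price. The second is flow on the spokes of level-$i$ fans, whether dropped or not. Such a fan $J$ carries at most $(\Lambda/m_J)\cdot2p_J\cdot m_Jw_i=2\Lambda w_ip_J$ units, and each of its spokes has charge at most $\sigma(J)$. Since $w_i/u=\Lambda K/\gamma^2$ in every round, the expected total of all purchases is at most $2\Lambda^2K\gamma^{-2}B'=\tO(\rho B)$.

\medskip
Apply Markov's inequality to the length and to the charges, allowing failure probability $1/10$ for each. The probability of giving up is at most $L/n\leq1/10$. Including Claim~\ref{clm:solve}, with probability at least $1/2$ we finish with value at least $k/16$, length at most $40B'$ and charges $\tO(\rho B)$.

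After round $0$, each item consists of a spoke, a single task and another spoke. So the items and $g$ give a fractional circulation $f$ on the bought arcs. By (I3) and \eqref{eq:task}, the items of any one task have weight at most $2$. Give each task a parallel copy with capacity $1$ and reward $1$, and leave all bought arcs uncapacitated. Routing the items through these copies, $f/2$ has reward at least $k/32$ and length at most $20B'$. Now compute an integral circulation that maximizes
$$
\text{reward}~-~\frac{k}{1280\,B'}\cdot\text{length}.
$$
This is a minimum cost flow problem, and its optimum is at least $k/64$. The reward is at most $k$, so the circulation uses at least $k/64$ tasks and has length at most $1280B'$. This proves Claim~\ref{clm:cover}, and with it Theorem~\ref{thm:alg}.

\section{Tight Example}
We finish by proving Theorem~\ref{thm:hard}, which shows that the dependence on DST cannot be avoided. The construction makes it cheap to connect the Steiner vertices, but expensive to send much flow along those connections.

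Take a DST instance with $n$ vertices, $k$ terminals and root $r$. Reverse its arcs, so that the terminals must reach $r$, and delete the arcs leaving $r$. We may assume that its optimum $\OPT$ is positive, and we guess $Z\in[\OPT,2\,\OPT]$. We may also assume $\alpha\leq k$, since the union of shortest paths is a $k$-approximation. Put $N=4k^2$, $M=Nn$ and $\beta=kM$.

Glue $N$ copies of the instance at $r$. Add a vertex $h$ and an arc $(h,r)$ of cost $NZ$. For every vertex $v\neq r$ of every copy, add arcs $(r,v)$ and $(v,h)$ of cost zero. For every terminal $t$ of every copy, add $M$ new vertices $a$, each incident only to two arcs $(r,a)$ and $(a,t)$ of cost zero. Let $c$ be the shortest path metric of this digraph. By Claim~\ref{clm:hoffman}, replacing arcs by shortest paths preserves feasibility in \eqref{eq:ip}, so we can work in the digraph itself.

Let $f$ send one unit around each cycle $r\to v\to h\to r$. For each new vertex $a$, let it also send one unit along $r\to a\to t$ and back to $r$ in an optimal Steiner tree of that copy. Every arc of positive cost carries at most $\beta$ units. So $\lceil f/\beta\rceil$ is feasible and costs at most $N\cdot\OPT+NZ\leq2NZ$.

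Now let $z$ be a solution of cost at most $2\alpha NZ$, and let $f$ be a circulation with $z\leq f\leq\beta z$. Call a copy \emph{bad} if one of its terminals $t$ cannot reach $r$ using arcs of $\supp z$ in that copy. The set of vertices that $t$ can reach in this way receives at least $M$ units of $f$ from the new vertices, and flow can leave this set only through $h$. So each bad copy adds at least $M$ to $f_{h,r}$, and hence accounts for cost at least $NZ\cdot M/\beta=NZ/k$. There are thus at most $2\alpha k\leq N/2$ bad copies. One of the other copies contains a Steiner tree of cost at most $4\alpha Z\leq8\alpha\,\OPT$. This proves Theorem~\ref{thm:hard}.

A smaller example shows why the algorithm cannot simply round the linear relaxation of \eqref{eq:ip}. Let $\beta=s^2$ for an integer $s\geq2$. Take vertices $r$ and $h$, with an arc $(h,r)$ of cost $s$. Add $s^2$ terminals $t$, each with an arc $(t,r)$ of cost $1$, an arc $(t,h)$ of cost zero, and $s$ zero-cost paths $r\to a\to t$ through new vertices. Put $1/s$ on the arcs $(t,r)$ and $1$ on all other arcs. This vector has cost $2s$. It is feasible for the relaxation by Claim~\ref{clm:hoffman}, since each terminal can return one unit through $h$ and $s-1$ units directly. In an integral solution, each terminal either pays $1$ for its arc to $r$, or sends at least $s$ units through $(h,r)$ and so accounts for cost at least $s\cdot s/\beta=1$. The integrality gap is therefore at least $\sqrt{\beta}/2$.

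\end{document}
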